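# Orthogonal ML with Many Treatments: A Fourth-Root Law for First Stage Error in Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double machine learning is often used to estimate many treatment effects at once, and each treatment brings its own first stage regression. We determine how the errors of these regressions accumulate. Consider a partially linear dynamic panel with $N$ observations and $s$ active treatments out of $d$. Let the outcome learner have approximation error $a_g$ and estimation error $r_g$, and let each treatment learner have errors $a_\mu$ and $r_\mu$. Under light tails and growth conditions, and up to logarithmic factors on $r_g$ and $r_\mu$, the minimax error for the vector of effects is

$$\sqrt{\frac{s\log(ed/s)}{N}}+s^{1/2}a_ga_\mu+\min\Big\{r_g^2+s^{1/4}a_gr_\mu,\ \ s^{1/2}r_\mu^2+s^{1/2}a_\mu r_g\Big\}.$$

Approximation errors thus accumulate over treatments like $s^{1/2}$, but estimation errors only like $s^{1/4}$. The upper bound holds under sequential exogeneity, without mixing or cross-fitting. The lower bound already holds for independent Gaussian data.

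## 1 Introduction

A firm that studies its demand system rarely cares about one price. Sales respond to many prices and promotions, each set by its own rule in response to past sales. Double machine learning (Chernozhukov et al., 2018) learns these rules in a first stage and estimates the effects from the residuals. The question for the practitioner is how accurate that first stage must be when the treatments are many.

Chernozhukov, Goldman, Semenova and Taddy (2018), henceforth CGST, give a sufficient condition. Let $\mathbf m$ be the first stage error for each treatment and $\mathbf l$ the error for the outcome. Apart from a concentration term, their Theorem 3.2 bounds the error of Orthogonal Lasso by

$$\sqrt{s\log d/N}+s^{1/2}\,\mathbf m\,\mathbf l+s^{3/2}\,\mathbf m^2. \tag{1.1}$$

Their Theorem 3.1(a) is the dense analog, with first stage terms $\sqrt d\,\mathbf m\mathbf l+d\,\mathbf m^2\|\beta_0\|_2$. Semenova et al. (2023) develop this theory under mixing. For independent data, Müller and van de Geer (2015) and Yu et al. (2019) obtain oracle rates with smooth nuisance functions, and Foster and Syrgkanis (2023) give general second-order bounds for given nuisance estimates.

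For a single treatment and independent data, the exact answer was found recently. Gu (2025) proposed to separate the approximation error of a learner from its estimation error, and Gu et al. (2026) showed that the product rate can then be beaten. The upper bound of Gu (2026) and the lower bound of Hu and Simchi-Levi (2026) identify the minimax error as

$$N^{-1/2}+a_ga_\mu+\min\{r_g^2+a_gr_\mu,\ r_\mu^2+a_\mu r_g\}. \tag{1.2}$$

We solve the problem with many treatments and feedback, up to logarithms. The answer is (1.2) with the sparse regression rate in place of $N^{-1/2}$ and with the substitutions

$$a_\mu\mapsto s^{1/2}a_\mu,\qquad r_\mu\mapsto s^{1/4}r_\mu .$$

Our first contribution is the source of the exponent $1/4$: a unit linear combination of $s$ treatments can be forecast with estimation error $s^{1/4}r_\mu$, although combining the $s$ separate fits only guarantees $s^{1/2}r_\mu$. The second is an estimator that attains the full rate, in the dense and sparse regimes alike. The third is a matching lower bound.

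The method builds on several earlier ideas. Balancing residuals against a function class is the approach of Hirshberg and Wager (2021) and, in the form with a quadratic allowance that we use, of Gu et al. (2026). Weights computed from the whole sample depend on future treatments, which invalidates their usual analysis under feedback. We therefore balance sequentially, in the spirit of the martingale corrections of Deshpande et al. (2018) and Lin et al. (2023). The device combines defensive forecasting (Vovk et al., 2005), coin betting (Orabona and Pál, 2016), the product update of Cesa-Bianchi et al. (2007) and chaining (Gaillard and Gerchinovitz, 2015). The choice between two scores follows Gu (2026). The lower bound follows the four-case scheme of Hu and Simchi-Levi (2026) and uses Gaussian mixtures as in Cai and Guo (2017). Its new element is a random sharing of confounders among treatments.

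The results have limits. They concern rates, not limit distributions. The estimator searches over nets and does not run in polynomial time. We assume sub-Gaussian errors, and we measure classes by sup-norm entropy, whereas (1.2) uses local Rademacher complexity. A logarithmic gap remains in the terms involving $r_g$ and $r_\mu$.

Section 2 presents the model and the estimator, Section 3 the theorems, and Section 4 sufficient conditions. Proofs are in the appendices.

## 2 A Motivating Example and the Essentials of Sequential Balancing

### 2.1 Motivating Example

**Example 1 (Demand with Many Pricing Rules).** Let $Y_{it}$ be log sales in market $i$ and week $t$. Let $D_{it}$ collect the log prices of $d$ products, of which at most $s$ affect $Y_{it}$. The controls $Z_{it}$ contain the market label, the date, demand signals, and past prices and sales. Each price follows its own unknown rule, so there are $d$ treatment regressions. Their errors may point in a common direction, because the rules respond to the same signals.

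### 2.2 The Econometric Model

List the observations period by period and number them $n=1,\dots,N$. Let $\mathcal F_{n-1}\subset\mathcal H_n\subset\mathcal F_n$ be information sets, with $Z_n$ measurable for $\mathcal H_n$ and $(Y_n,D_n)$ measurable for $\mathcal F_n$. A sequence is *predictable* if its $n$th term is $\mathcal H_n$-measurable. The model is

$$\begin{aligned}Y_n&=D_n'\beta_0+g_0(Z_n)+U_n, & \mathbb E[U_n\mid\mathcal H_n,D_n]&=0,\\ D_n&=\mu_0(Z_n)+V_n, & \mathbb E[V_n\mid\mathcal H_n]&=0,\end{aligned}\tag{2.1}$$

with $\beta_0\in\mathbb R^d$, $\|\beta_0\|_0\le s$ and $1\le s\le d$. The dense regime is $s=d$. If items come in groups of fixed size with correlated shocks, as in CGST, one may keep one item per group and period and impose our assumptions on that subsample.

Write $\rho=\sqrt{s\log(ed/s)/N}$ for the oracle rate, and $\mathbb S$ for the unit vectors with at most $2s$ nonzero entries. For sequences put $\langle x,y\rangle=N^{-1}\sum_nx_ny_n$ and $\|x\|_N^2=\langle x,x\rangle$. A function $f$ is identified with the sequence $f(Z_n)$. The projection of $x$ on $[-L,L]$ is $[x]_L$. Fix a constant $B\ge1$.

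**Definition 2.1 (Rate of a Class).** Let $\mathcal A$ be a class of measurable functions bounded by $B$ and compact in sup norm. Let $H(\epsilon)$ be the log size of its smallest $\epsilon$-net with points in $\mathcal A$. The class has *rate* $r\in(0,1]$ if

$$\int_{r^2/2}^{r}\sqrt{H(\epsilon)}\,d\epsilon\le\sqrt N\,r^2 .$$

This is the usual entropy condition for least squares to have estimation error $r$. The researcher has a class $\mathcal G$ of rate $r_g$ for $g_0$, and a class $\mathcal M_j$ of rate $r_\mu$ for each $\mu_{0j}$. The classes need not contain the truth, and $a_g,a_\mu\ge0$ will bound their approximation errors. A number $\Lambda\ge1$ will bound the size of the data; typically $\Lambda\asymp\sqrt{\log(dN)}$. Put

$$\bar a=s^{1/2}a_\mu,\quad \bar r=s^{1/4}r_\mu,\quad S_g=a_g+\Lambda r_g,\quad S_\mu=\bar a+\Lambda\bar r,\quad L=7B^2\Lambda .$$

### 2.3 The Sequential Balancing Recipe

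For a class $\mathcal A$ of rate $r$, let $\epsilon_k=2^{-k}r$ for $k=0,\dots,\bar k$, where $\bar k$ is the last index with $\epsilon_k\ge r^2$. Let $\mathcal A_k$ be a smallest $\epsilon_k$-net, $H_k=\log|\mathcal A_k|$ and $\theta_k=r+\sqrt{H_k/N}$.

The *preliminary forecast* $\hat f_n$ of a sequence $y_n\in[-L,L]$ from $\mathcal A$ is the average of $f(Z_n)$ over $f\in\mathcal A_0$, with weights proportional to

$$\exp\Big\{-\sum_{n'<n}(y_{n'}-f(Z_{n'}))^2/(8L^2)\Big\}.$$

The *tests* of the pair $(\mathcal A,\hat f)$ are the following predictable sequences.

- Level $0$: $\pm(f-\hat f)/(8iL^2)$, for $f\in\mathcal A_0$ and $i=1,\dots,N$.
- Level $k\ge1$: $\pm\theta_k(f-f^-)/(24L\epsilon_k)$, for $f\in\mathcal A_k$, where $f^-$ is a fixed nearest point to $f$ in $\mathcal A_{k-1}$.

We always pool the tests of $d+1$ pairs. Level $k$ of each pair receives total weight $2^{-k-1}/(d+1)$, divided equally among its tests. Write $\pi_h$ for the weight of test $h$.

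**Definition 2.2 (Corrected Forecast).** Given a target $y_n\in[-L,L]$ and a predictable baseline $\phi^0$, set $W_{h,0}=1$ and compute recursively

$$\kappa_n=\sum_h\pi_hW_{h,n-1}h_n,\qquad \phi_n=[\phi_n^0+\kappa_n]_L,\qquad e_n=y_n-\phi_n,\qquad W_{h,n}=W_{h,n-1}(1+e_nh_n).$$

We call $\phi$ the corrected forecast and $e$ the corrected residual.

Each test is a bet on the sign of the next residual. The forecast moves against the bets in proportion to their past success.

**Definition 2.3 (Sequentially Balanced Estimator).** Let $\mathbb V\subset\mathbb S$ consist of a smallest $1/2$-net of the unit sphere on each support of size $\min(2s,d)$. Let

$$\mathcal B=\{b\in N^{-1/2}\mathbb Z^d:\ \|b\|_0\le s,\ \|Y-D'b\|_N\le3B\}.$$

1. Compute the preliminary forecasts $\hat\mu_j$ of $[D_j]_L$ from $\mathcal M_j$. For each $b$, compute the preliminary forecast $\hat g^b$ of $[Y-D'b]_L$ from $\mathcal G$.
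2. For each $(v,b)$, pool the tests of $(\mathcal G,\hat g^b)$ and of all $(\mathcal M_j,\hat\mu_j)$. Correct the baseline $v'\hat\mu$ for the target $[v'D]_L$, obtaining $(\phi_D,e_D)$. Separately, correct the baseline $\hat g^b$ for the target $[Y-D'b]_L$, obtaining $(\phi_Y,e_Y)$.
3. Form the score
$$\Psi(v,b)=\begin{cases}\langle e_D,\ Y-D'b-\hat g^b\rangle&\text{if }S_g\le S_\mu,\\ \langle v'(D-\hat\mu),\ e_Y\rangle&\text{otherwise.}\end{cases}$$
4. Let $\hat\beta$ minimize $\max_{v\in\mathbb V}|\Psi(v,b)|$ over $\mathcal B$. If $\mathcal B$ is empty or infinite, put $\hat\beta=0$.

## 3 Theoretical Results

### 3.1 High-Level Assumptions

**Assumption 3.1 (Errors).** $U_n$ is $B$-sub-Gaussian given $(\mathcal H_n,D_n)$. For every $v\in\mathbb S$, $v'V_n$ is $B$-sub-Gaussian given $\mathcal H_n$.

The conditions on the design concern only the realized sample. Fix nonrandom $g^*\in\mathcal G$ and $\mu_j^*\in\mathcal M_j$, which the estimator does not know.

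**Condition 3.1 (Regular Sample).** Let $\mathcal E$ be the event that the following hold for all $v\in\mathbb S$, $n$ and $j$.

- (E1) $\|v'V\|_N$ and $\|v'D\|_N$ lie in $[1/B,B]$, and $\|U\|_N\le B$.
- (E2) $|U_n|\le\Lambda$, $|D_{nj}|\le\Lambda$ and $\|(|v'D|-\Lambda)_+\|_N\le B\rho$.
- (E3) $|g_0(Z_n)|\le B$, $\|g_0-g^*\|_N\le a_g$ and $\|\mu_{0j}-\mu_j^*\|_N\le a_\mu$.

Here (E1) is a sparse eigenvalue condition, (E2) limits outliers, and (E3) defines the approximation errors. Section 4 verifies (E1) and (E2). Fix $\varepsilon\in(0,1)$. In the upper bounds, $c$ and $C$ are positive constants that depend only on $(B,\varepsilon)$.

**Assumption 3.2 (Growth).** $\Lambda^2\log(dN)\le\sqrt N$, and $\max(\rho,S_g,S_\mu)\le c$ for a sufficiently small $c$.

### 3.2 Upper Bounds

**Theorem 3.1 (Fourth-Root Law).** *Let Assumptions 3.1 and 3.2 hold, and fix $v\in\mathbb S$ and $b\in\mathbb R^d$. On $\mathcal E$, outside an event of probability $\varepsilon$,*

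$$\|v'\mu_0-\phi_D\|_N\le C\big(s^{1/2}a_\mu+\Lambda s^{1/4}r_\mu+\sqrt\rho\big).$$

The reason is that the *squared* error of the corrected forecast is bounded by an inner product that is *linear* in $v$. This gives $\|v\|_1r_\mu^2$, where the triangle inequality gives $\|v\|_1^2r_\mu^2$.

For $\lambda>0$ define

$$\Delta(\lambda)=a_g\bar a+\min\{\lambda^2r_g^2+\lambda a_g\bar r,\ \ \lambda^2\bar r^2+\lambda\bar ar_g\}.$$

The rate in the abstract is $\rho+\Delta(1)$.

**Theorem 3.2 (Rate of the Sequentially Balanced Estimator).** *Let Assumptions 3.1 and 3.2 hold. On $\mathcal E$, outside an event of probability $\varepsilon$,*

$$\|\hat\beta-\beta_0\|_2\le C\{\rho+\Delta(\Lambda)\}.$$

*The same bound holds for $\|V'(\hat\beta-\beta_0)\|_N$ and for $\|\hat\beta-\beta_0\|_1/\sqrt s$.*

Theorem 3.2 is the main result. It places no restriction on the size of $\beta_0$.

**Remark 3.1 (Comparison with Orthogonal Lasso).** Suppose reduced forms $\hat l$ and $\hat d$, with errors $\mathbf l$ and $\mathbf m$, were fitted on earlier data. Apply the theorem to $(Y-\hat l,D-\hat d)$, with all classes equal to $\{0\}$ and $r_g=r_\mu=1/N$. Then $a_\mu=\mathbf m$ and $a_g=\mathbf l+\|\beta_0\|_1\mathbf m$. Under our assumptions the bound becomes

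$$\rho+\sqrt s\,\mathbf m(\mathbf l+\|\beta_0\|_1\mathbf m),$$

which recovers (1.1) for bounded coefficients with no logarithmic loss.

The gain comes from using the classes themselves. The table compares first stage terms, omitting logarithms and taking $\mathbf m=a_\mu+r_\mu$ and $\mathbf l=a_g+r_g$.

| First stage | Bound (1.1) | Theorem 3.2 |
|---|---|---|
| $a_g=a_\mu=0$ | $s^{1/2}r_gr_\mu+s^{3/2}r_\mu^2$ | $\min(r_g^2,\ s^{1/2}r_\mu^2)$ |
| $a_\mu=0$, $a_g=r_g=r_\mu=r$ | $s^{3/2}r^2$ | $s^{1/4}r^2$ |
| all four errors equal $r$ | $s^{3/2}r^2$ | $s^{1/2}r^2$ |

**Remark 3.2 (Comparison with the Scalar Theory).** For $d=1$ and bounded data, $\Lambda$ is a constant, and Theorem 3.2 gives (1.2) without independence. For many treatments, the natural reductions to (1.2) are not sharp. Using it coordinate by coordinate multiplies it by $\sqrt s$. Using it with the scalar treatment $v'D$ replaces $r_\mu$ by $\sqrt s\,r_\mu$. In the second row of the table, both give $s^{1/2}r^2$ instead of $s^{1/4}r^2$.

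### 3.3 Lower Bound

For controls $z\in\mathbb R^p$, define the truncated sparse linear class

$$\mathcal S(k)=\Big\{z\mapsto\Big[\sum_{l\le p}\gamma_l[z_l]_N\Big]_1:\ \|\gamma\|_0\le k,\ \|\gamma\|_2\le1\Big\}.$$

**Theorem 3.3 (Optimality).** *There are absolute constants $B$ and $c>0$ with the following property. Suppose $\rho\le c$ and $\max(a_g,r_g,\bar a,\bar r)\le c/\sqrt{\log N}$. Let $p=N^4$, $\Lambda=B\sqrt{\log(dN)}$ and*

$$\mathcal G=\mathcal S\Big(\Big\lfloor\frac{Nr_g^2}{15\log N}\Big\rfloor\Big),\qquad\mathcal M_j=\mathcal S\Big(\Big\lfloor\frac{Nr_\mu^2}{15\log N}\Big\rfloor\Big).$$

*These classes have rates $r_g$ and $r_\mu$. For every estimator $\tilde\beta$ there are $g^*,\mu^*$ and a law with i.i.d. Gaussian observations, satisfying (2.1), Assumption 3.1 and $\mathrm P(\mathcal E)\ge1-1/N$, under which*

$$\mathrm P\Big(\|\tilde\beta-\beta_0\|_2\ge c\big\{\rho+\Delta(1/\sqrt{\log N})\big\}\Big)\ge\frac1{25}.$$

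Where both theorems apply, the terms $\rho$ and $a_g\bar a$ are sharp up to constants, and the others up to a factor $\log(dN)\log N$. In particular, the exponent $1/4$ cannot be lowered, and feedback costs at most logarithmic factors in the worst case.

## 4 Sufficient Conditions

### 4.1 First Stage Classes

A class has rate $r$ whenever $H(r^2/2)\le Nr^2$.

**Example 2 (Sparse Linear Controls).** For $1\le k\le N$ and $\epsilon\le1$, the class $\mathcal S(k)$ has an $\epsilon$-net of size at most $p^k(3N\sqrt k/\epsilon)^k$. For $N\ge9$ it therefore has rate $r$ whenever $3k\log(pN)\le Nr^2\le N$. If the outcome and treatment equations involve $k_g$ and $k_\mu$ controls each, the first stage term is $\min(k_g,\sqrt s\,k_\mu)/N$ up to logarithms.

**Example 3 (Item Effects).** In a panel with $I$ items and $T$ periods, the functions of the item label that are bounded by $B$ have $H(\epsilon)\le I\log(3B/\epsilon)$. Their rate is of order $\sqrt{\log T/T}$, with no sparsity restriction on the effects.

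### 4.2 Dependence Structure

**Lemma 4.1 (Regular Designs).** *Let Assumption 3.1 hold with constant $K$. For all $v\in\mathbb S$, suppose that $\mathbb E[(v'V_n)^2\mid\mathcal H_n]\ge K^{-2}$ and that $\sum_nu_nv'D_n$ is $K$-sub-Gaussian for every nonrandom unit $u\in\mathbb R^N$. There are $B\ge K$ and $c>0$, depending only on $K$, such that if $\rho\le c$, then (E1) and (E2) hold with $\Lambda=B\sqrt{\log(dN)}$ with probability at least $1-N^{-2}$.*

The condition on $D$ holds for independent centered sub-Gaussian vectors. By Young's inequality, it also holds for moving averages of such vectors whose coefficient matrices have summable operator norms.

## A Notation

A variable $\xi$ is $K$-sub-Gaussian if $\mathbb Ee^{\lambda\xi}\le e^{K^2\lambda^2/2}$ for all real $\lambda$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $x\wedge y=\min(x,y)$. The value of $C$ may change between lines. Since $\rho\ge\sqrt{s/N}$, the condition $\rho\le c$ implies that $s\le N$ and that $N$ is large.

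## B Proofs

The proofs use the three lemmas of Appendix C. Let $g^\circ$ and $\mu_j^\circ$ be points of the level $0$ nets within $r_g$ of $g^*$ and within $r_\mu$ of $\mu_j^*$. In the first two proofs we work on $\mathcal E$.

### Proof of Theorem 3.1

**Step 1: Coordinates.** We have $[D_j]_L-\mu_j^\circ=V_j+o$ with $\|o\|_N\le a_\mu+r_\mu$. Apply Lemma C.1 to each $\langle V_j,\hat\mu_j-\mu_j^\circ\rangle$ with $\lambda=1/(8B^2)$ and $z=\log(4d/\varepsilon)$. By Lemma C.2, outside an event of probability $\varepsilon/2$,

$$\max_j\|\hat\mu_j-\mu_j^*\|_N^2\le C(a_\mu^2+\Lambda^2r_\mu^2+N^{-1/2}).$$

Now use Lemma C.3(b) with $i=1$ for each $j$, together with $\|v\|_1\le\sqrt{2s}$. For every corrected residual $e$ and every $v\in\mathbb S$,

$$|\langle e,v'(\mu^*-\hat\mu)\rangle|\le C\sqrt s\,(a_\mu^2+\Lambda^2r_\mu^2+N^{-1/2})\le C(S_\mu^2+\rho).\tag{B.1}$$

**Step 2: The combination.** Put $u=v'\mu^*-\phi_D$. Then $e_D=v'V+u+o_D$, where

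$$o_D=v'(\mu_0-\mu^*)+[v'D]_L-v'D,\qquad\|o_D\|_N\le\sqrt2\,\bar a+B\rho .$$

By (B.1) and Lemma C.3(a),

$$\langle e_D,u\rangle=\langle e_D,v'(\mu^*-\hat\mu)\rangle+\langle e_D,v'\hat\mu-\phi_D\rangle\le C(S_\mu^2+\rho).$$

Since $\|u\|_N^2=\langle e_D,u\rangle-\langle v'V,u\rangle-\langle o_D,u\rangle$, we get

$$\|u\|_N^2\le C(S_\mu^2+\rho)+2|\langle v'V,u\rangle|.\tag{B.2}$$

This holds for all $(v,b)$ simultaneously. For a fixed pair, $u$ is predictable. Lemma C.1 with $\lambda=1/(4B^2)$ and $z=\log(4/\varepsilon)$ then gives $\|u\|_N^2\le C(S_\mu^2+\rho)$. Adding $\|v'(\mu_0-\mu^*)\|_N\le\sqrt2\,\bar a$ completes the proof. ∎

### Proof of Theorem 3.2

We exclude the event of Step 1 above, so that (B.1) and (B.2) hold. For a candidate $b$ write $\delta=\beta_0-b$, $t=\|\delta\|_2$ and $\zeta=\rho+\sqrt{\rho t}$.

**Step 1: Candidates.** We have $\|g_0+U\|_N\le2B$. Rounding $\beta_0$ to the lattice gives a point $b^*$ with $t\le\sqrt{s/N}\le\rho$, and $b^*\in\mathcal B$.

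Every $b\in\mathcal B$ has $\|D'\delta\|_N\le5B$. Hence $t\le5B^2$, $\zeta\le C\sqrt\rho$, and $\mathcal B$ is finite. For $t>0$, the clipping error $\chi=Y-D'b-[Y-D'b]_L$ satisfies

$$|\chi_n|\le5B^2(|D_n'\delta/t|-\Lambda)_+ ,$$

and it vanishes for $t=0$. So $\|\chi\|_N\le C\rho$.

**Step 2: Martingale terms.** Put $w=g^*-\phi_Y$. For each $v\in\mathbb V$ and each $s$-sparse lattice point $b$, consider seven inner products $\langle\xi,h\rangle$:

- $\xi=U$, with $h$ equal to $\hat g^b-g^\circ$, $w$, $e_D$ or $v'(D-\mu^*)$;
- $\xi=v'V$, with $h$ equal to $u$, $\mu_0'\delta+g_0-g^*$ or $\mu_0'\delta+g_0-\phi_Y$.

Each has the measurability required by Lemma C.1. Apply that lemma with $z_b=C_1N\rho^2+\sqrt N\|\delta\|_1$ and $\lambda=\sqrt{z_b/N}$.

We have $|\mathbb V|\le e^{CN\rho^2}$. Also $\sum_{k\in\mathbb Z}e^{-|k-x|}\le4$ for all $x$, so

$$\sum_be^{-\sqrt N\|\delta\|_1}\le\binom ds4^s\le e^{CN\rho^2}.$$

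For large $C_1$, the total exceptional probability is therefore at most $\varepsilon/2$. As $\|\delta\|_1\le\sqrt{2s}\,t$, we have $\sqrt{z_b/N}\le C\zeta$. Thus all these inner products satisfy

$$|\langle\xi,h\rangle|\le C\zeta(1+\|h\|_N^2).\tag{B.3}$$

The rest of the proof is deterministic. Let $v\in\mathbb V$ and $b\in\mathcal B$. For small $c$, the factor $C\zeta$ in (B.3) is at most $1/4$.

**Step 3: Accuracy of the residuals.** From (B.2) and (B.3),

$$\|e_D-v'V\|_N\le C(S_\mu+\sqrt\zeta).\tag{B.4}$$

Next, $[Y-D'b]_L=g^*+U+o_Y$, where $o_Y=D'\delta+g_0-g^*-\chi$ has norm at most $C(t+a_g+\rho)$. Lemma C.2 and (B.3) give

$$\|\hat g^b-g^*\|_N^2\le C(S_g^2+t^2+\zeta).\tag{B.5}$$

By both parts of Lemma C.3,

$$\langle e_Y,w\rangle=\langle e_Y,g^*-\hat g^b\rangle+\langle e_Y,\hat g^b-\phi_Y\rangle\le C(S_g^2+t^2+\zeta).$$

Since $e_Y=U+w+o_Y$, we have $\|w\|_N^2=\langle e_Y,w\rangle-\langle U,w\rangle-\langle o_Y,w\rangle$. With (B.3) this yields

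$$\|w\|_N+\|e_Y-U\|_N\le C(S_g+t+\sqrt\zeta).\tag{B.6}$$

Every multiplier $h$ of Step 2 now has norm at most $C$, so each inner product there is at most $C\zeta$ in absolute value.

**Step 4: The score.** Put $\Psi_0=\langle v'V,V'\delta\rangle$. If $S_g\le S_\mu$, then

$$\begin{aligned}\Psi-\Psi_0={}&\langle v'V,\mu_0'\delta+g_0-g^*\rangle+\langle U,e_D\rangle\\&+\langle e_D-v'V,\ D'\delta+g_0-g^*\rangle+\langle e_D,g^*-\hat g^b\rangle .\end{aligned}$$

We bound each term in absolute value. The first two are at most $C\zeta$. The third is at most $C(S_\mu+\sqrt\zeta)(t+a_g)$ by (B.4). By Lemma C.3(b) and (B.5), the fourth is at most $Ct^2/i+Ci(S_g^2+\zeta)$ for every $i\in\{1,\dots,N\}$. In this case put $R=a_gS_\mu+S_g^2$.

If $S_g>S_\mu$, then

$$\begin{aligned}\Psi-\Psi_0={}&\langle v'V,\mu_0'\delta+g_0-\phi_Y\rangle+\langle U,v'(D-\mu^*)\rangle-\langle v'V,\chi\rangle\\&+\langle v'(\mu_0-\mu^*),e_Y-U\rangle+\langle v'(\mu^*-\hat\mu),e_Y\rangle .\end{aligned}$$

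The first three terms are at most $C\zeta$. The fourth is at most $C\bar a(S_g+t+\sqrt\zeta)$ by (B.6), and the fifth is bounded by (B.1). In this case put $R=\bar aS_g+S_\mu^2$.

Use $a_g\sqrt\zeta\le S_g^2+\zeta$, $\bar a\sqrt\zeta\le S_\mu^2+\zeta$ and $t\le5B^2$. In both cases,

$$|\Psi-\Psi_0|\le Ci(R+\rho+\sqrt{\rho t})+Ct(S_\mu+\rho^{1/4}+1/i),$$

with $C$ free of $i$. Take $i$ to be a large constant and $c$ small, and apply Young's inequality to $\sqrt{\rho t}$. This gives

$$|\Psi-\Psi_0|\le C(R+\rho)+t/(4B^2).\tag{B.7}$$

**Step 5: Conclusion.** By (E1) and the net property of $\mathbb V$,

$$t/(2B^2)\le\max_{v\in\mathbb V}|\Psi_0|\le B^2t .$$

By (B.7), the criterion is at most $C(R+\rho)$ at $b^*$, and at least $t/(4B^2)-C(R+\rho)$ at any $b\in\mathcal B$. Hence $\|\hat\beta-\beta_0\|_2\le C(R+\rho)$.

It remains to show that $R\le12\Delta(\Lambda)$. Write $l=\Lambda r_g$ and $m=\Lambda\bar r$. The two cases are symmetric, so suppose $a_g+l\le\bar a+m$. Then

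$$R\le3a_gS_\mu+2l^2\le3(a_g\bar a+a_gm+l^2).$$

If $m\le\bar a$, then $l\le2\bar a$ and $a_gm+l^2\le a_g\bar a+2\bar al$. If $m>\bar a$, then $a_g+l\le2m$ and $a_gm+l^2\le4m^2$. So also $R\le12(a_g\bar a+\bar al+m^2)$, as required.

The other two bounds follow from (E1) and $\|\hat\beta-\beta_0\|_0\le2s$. ∎

### Proof of Theorem 3.3

The classes have the stated rates by Example 2, or trivially when they equal $\{0\}$. In every law below, $D_n\sim N(0,I_d)$, the covariance of $V_n$ lies between $\frac34I$ and $I$, and $U_n$ has variance at most one. So Assumption 3.1 holds and Lemma 4.1 gives (E1) and (E2). Only (E3) needs checking.

**Step 1: Four cases.** Put $a=a_g/2$, $a'=\bar a/2$, $l=r_g/\sqrt{30\log N}$ and $m=\bar r/\sqrt{30\log N}$. Among the following four pairs, choose $(x,y)$ with the largest product $M=xy$.

| Case | $x$ | $y$ | Functions placed inside their class |
|---|---|---|---|
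| 1 | $a$ | $a'$ | neither |
| 2 | $l$ | $l\wedge a'$ | $g_0$ |
| 3 | $m\wedge a$ | $m$ | $\mu_0$ |
| 4 | $l\wedge m$ | $l\wedge m$ | both |

We claim that $\min(l^2+am,\ m^2+a'l)\le2M$. By symmetry let $l\le m$, so that $l^2\le M$. If $a\le m$, then $am\le M$. Otherwise $m^2\le M$ and $a'l\le a'a\le M$. This proves the claim, and hence $\Delta(1/\sqrt{\log N})\le CM$. It suffices to prove a lower bound of order $\max(\rho,M)$.

**Step 2: The case $M\le\rho$.** This is the classical sparse regression bound (see Verzelen, 2012); we include the argument. Take $g_0=0$, $\mu_0=0$ and standard normal errors.

Form $s$ disjoint blocks of $q=\lfloor d/s\rfloor$ coordinates. Draw $\beta_0$ by choosing one coordinate and one sign uniformly in each block, with magnitude $\theta=\sqrt{\log(2q)/(16N)}$. Two such vectors in a ball of radius $\theta\sqrt s/4$ differ in at most $s/8$ blocks. So any such ball has prior mass at most

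$$(8e)^{s/8}(2q)^{-7s/8}\le(2q)^{-s/4}.$$

The likelihood ratio against $\beta_0=0$ has second moment $(1-2s\theta^2)^{-N/2}\le(2q)^{s/8}$. By Cauchy–Schwarz, the average probability that $\tilde\beta$ is within $\theta\sqrt s/4$ of $\beta_0$ is at most $(2q)^{-s/16}<24/25$. Finally, $\theta\sqrt s\asymp\rho$.

**Step 3: A prior for the case $M>\rho$.** Put $\tau=\max(x,y)$ and $k=\lfloor N\tau^2\rfloor$. Then

$$k\ge N\tau^2/2\ge\sqrt{sN}/2,\qquad k\log N\le c^2N .$$

Define $\omega_1,\dots,\omega_k\in\mathbb R^s$ as follows. In Cases 1 and 2, all entries equal $y/(\tau\sqrt s)$. In Cases 3 and 4, where $y=\tau$, the entries are independent Bernoulli variables with mean $s^{-1/2}$. Each confounder then enters about $\sqrt s$ treatments, while two confounders share one treatment on average.

Take $k$ disjoint blocks of $N^3$ controls, and choose one control uniformly and independently in each. Let $A$ be the $(s+1)\times p$ matrix whose column at the $i$th chosen control is

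$$A_i=N^{-1/2}(x/\tau,\ \omega_i')',$$

and whose other columns vanish. Put $\Gamma_{ii'}=A_i'A_{i'}$. Let $G$ be the event that, for all $i,i',j$,

$$N\Gamma_{ii'}\le5\log N+2\sqrt s\,1\{i=i'\},\qquad\frac12\le\frac{\tau\sqrt s}{yk}\sum_i\omega_{ij}\le2 .$$

In Cases 1 and 2 this event is sure. In Cases 3 and 4, note that a binomial variable with mean $\nu$ exceeds $2\nu+4\log N$ with probability at most $N^{-4}$. Here $\omega_i'\omega_{i'}$ has mean $1$ for $i\ne i'$ and mean $\sqrt s$ for $i=i'$. The sums $\sum_i\omega_{ij}$ have mean at least $\sqrt N/2$, so Chernoff's bound applies to them. Hence $\mathrm P(G)\ge1-1/N$.

The prior is the law of $A$ given $G$. On $G$,

$$\|A\|^2=\|\Gamma\|\le(5k\log N+2\sqrt s)/N\le1/4 .$$

Under $\mathrm P_A$, the vectors $(Y,D_1,\dots,D_s)$ and $Z$ are jointly Gaussian and centered, with identity covariances and cross-covariance $A$. The remaining treatments are independent standard normals. Under $\mathrm P_0$, all of $\beta_0$, $g_0$ and $\mu_0$ vanish.

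**Step 4: Parameters of $\mathrm P_A$.** Write $\vartheta'$ for the first row of $A$ and $\Pi$ for the remaining rows. The first $s$ entries of $\mu_0(z)$ are $\Pi z$, and $g_0(z)=z'\gamma$. The vector $\beta_0$ is supported on the first $s$ coordinates, where the normal equations read $\beta_0+\Pi\gamma=0$ and $\Pi'\beta_0+\gamma=\vartheta$. Therefore

$$\gamma=(I-\Pi'\Pi)^{-1}\vartheta,\qquad\beta_0=-(I-\Pi\Pi')^{-1}\Pi\vartheta .$$

On $G$ it follows that

$$\|\beta_0\|_2\ge\|\Pi\vartheta\|_2\ge\frac{xyk}{2N\tau^2}\ge\frac M4,\qquad\|\gamma\|_0\le k,\qquad\|\gamma\|_2\le\frac43x .$$

We now check (E3). The variables $g_0(Z_n)$ and $\mu_{0j}(Z_n)$ have standard deviations at most $2\tau\le2c/\sqrt{\log N}$. With probability at least $1-N^{-2}$, they all lie in $[-1,1]$, all controls lie in $[-N,N]$, and each of $\|g_0\|_N$ and $\|\mu_{0j}\|_N$ is at most $3/2$ times the corresponding standard deviation. On this event:

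- In Cases 1 and 3, $\|g_0\|_N\le2x\le a_g$, and we take $g^*=0$.
- In Cases 2 and 4, $k\le Nl^2$, so $g_0$ agrees on the sample with a member of $\mathcal G$.
- In Cases 1 and 2, $\|\mu_{0j}\|_N\le2y/\sqrt s\le a_\mu$, and we take $\mu_j^*=0$.
- In Cases 3 and 4, each row of $\Pi$ has at most $2k/\sqrt s\le2Nm^2/\sqrt s=Nr_\mu^2/(15\log N)$ nonzero entries. So $\mu_{0j}$ agrees on the sample with a member of $\mathcal M_j$.

Thus $\mathrm P_A(\mathcal E)\ge1-1/N$.

**Step 5: The mixture is close to $\mathrm P_0$.** Let $\tilde A$ be an independent copy of $A$, and let $J$ be the set of blocks in which both choose the same control. Put

$$Q=A\tilde A'=\sum_{i\in J}A_i\tilde A_i'.$$

For centered Gaussian laws with covariances $I+E$ and $I+\tilde E$, where $\|E\|,\|\tilde E\|\le1/2$, the product of their likelihood ratios against $N(0,I)$ has mean $\det(I-E\tilde E)^{-1/2}$ under $N(0,I)$. In our case $E\tilde E$ is block diagonal with blocks $A\tilde A'$ and $A'\tilde A$. For $N$ observations the mean is therefore $\det(I-Q)^{-N}$.

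Suppose both copies satisfy $G$. Then $\|Q\|\le1/4$ and $|\operatorname{tr}Q^j|\le4^{2-j}\|Q\|_F^2$ for $j\ge2$. The series for the logarithm gives

$$-\log\det(I-Q)\le\operatorname{tr}Q+\|Q\|_F^2 .$$

Moreover, $N\operatorname{tr}Q\le\sum_{i\in J}(1+\omega_i'\tilde\omega_i)$ and

$$N\|Q\|_F^2=N\sum_{i,i'\in J}\Gamma_{ii'}\tilde\Gamma_{ii'}\le|J|\,\frac{50k\log^2N+8s}{N}\le|J|\log N .$$

Hence $\det(I-Q)^{-N}\le\prod_{i\in J}Ne^{1+\omega_i'\tilde\omega_i}$.

Before conditioning on $G$, the blocks are independent, each belongs to $J$ with probability $N^{-3}$, and $\mathbb Ee^{1+\omega_i'\tilde\omega_i}\le e^e<16$. The chi-square divergence of the mixture from $\mathrm P_0$ thus satisfies

$$1+\chi^2\le\mathrm P(G)^{-2}(1+16N^{-2})^k\le(1-1/N)^{-2}e^{16/N}\le2 .$$

The total variation distance is at most $1/2$. Consider the test that rejects $\mathrm P_0$ when $\|\tilde\beta\|_2\ge M/8$. Its two error probabilities sum to at least $1/2$. So under $\mathrm P_0$ or under some $\mathrm P_A$, the error of $\tilde\beta$ is at least $M/8$ with probability at least $1/4$. ∎

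### Proof of Lemma 4.1

Constants here depend only on $K$. For a set $J$ of $k\ge1$ observations, let $\sigma_J^2=\sup_{v\in\mathbb S}\sum_{n\in J}(v'D_n)^2$. Taking $1/2$-nets for $v$ and for the unit vectors $u$ supported on $J$ gives

$$\mathrm P\{\sigma_J^2>C(N\rho^2+k+z)\}\le e^{-z}.$$

With $k=z=N$, this bounds $\|v'D\|_N$ from above.

With $z=4k\log N$ and a union bound, $\sigma_J^2\le C'(N\rho^2+|J|\log N)$ for all $J$, except with probability $2N^{-3}$. Take $J=\{n:|v'D_n|>\Lambda\}$, where $\Lambda^2\ge2C'\log N$. The sum $X=\sum_{n\in J}(v'D_n)^2$ then satisfies $X\le C'N\rho^2+X/2$. This proves the last part of (E2). The other parts of (E2) follow from sub-Gaussian union bounds.

Next take a $1/4$-net on each support. A quadratic form that is bounded on this net is bounded on $\mathbb S$ by twice as much. Bernstein's inequality for martingales with conditionally sub-exponential increments gives, except with probability $e^{-cN}$,

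$$\|U\|_N\le C,\qquad\sup_{v\in\mathbb S}\Big|\|v'V\|_N^2-\frac1N\sum_n\mathbb E[(v'V_n)^2\mid\mathcal H_n]\Big|\le\frac1{4K^2}.$$

Hence $3/(4K^2)\le\|v'V\|_N^2\le C$ and $\|v'\mu_0\|_N\le C$.

Finally, apply Lemma C.1 on the same net, with $\lambda$ a small constant and $z=\lambda^2N$. It gives $|\langle v'V,v'\mu_0\rangle|\le1/(8K^2)$ on $\mathbb S$, except with probability $e^{-cN}$. So $\|v'D\|_N^2\ge1/(2K^2)$. ∎

## C Supplementary Lemmas

**Lemma C.1 (Martingale Bound).** *Let Assumption 3.1 hold. Let $\xi=U$ with $h_n$ measurable for $(\mathcal H_n,D_n)$, or let $\xi=v'V$ with $v\in\mathbb S$ and $h$ predictable. For fixed $\lambda,z>0$, with probability at least $1-2e^{-z}$,*

$$|\langle\xi,h\rangle|\le\lambda B^2\|h\|_N^2+z/(\lambda N).$$

**Lemma C.2 (Preliminary Forecast).** *Let $\hat f$ be the preliminary forecast of $y$ from a class $\mathcal A$ of rate $r$. If $f^\circ\in\mathcal A_0$ and $y-f^\circ=\xi+o$, then*

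$$\|\hat f-f^\circ\|_N^2\le4\|o\|_N^2+4|\langle\xi,\hat f-f^\circ\rangle|+64L^2r^2 .$$

**Lemma C.3 (Balance).** *Let Assumption 3.2 hold, and let $|\phi_n^0|\le\sqrt{2s}\,B$ in Definition 2.2. The following hold for every realization of the data.*

*(a) $\langle e,\phi^0-\phi\rangle\le1/N$.*

*(b) For each pooled pair $(\mathcal A,\hat f)$, with $\mathcal A$ of rate $r$, each $f\in\mathcal A$ and each $i\in\{1,\dots,N\}$,*

$$|\langle e,f-\hat f\rangle|\le\|f-\hat f\|_N^2/i+Ci(\Lambda^2r^2+N^{-1/2}).$$

## D Proofs for Section C

Since $H$ is nonincreasing, Definition 2.1 implies $\sum_{k\le\bar k}\epsilon_k\sqrt{H_k/N}\le2r^2$. Consequently,

$$H_0\le4Nr^2,\qquad r\le\theta_k\le3,\qquad\sum_k\epsilon_k\theta_k\le4r^2.\tag{D.1}$$

**Proof of Lemma C.1.** For either sign, the process

$$\exp\Big\{\sum_{n'\le n}\big(\pm\lambda\xi_{n'}h_{n'}-\lambda^2B^2h_{n'}^2/2\big)\Big\}$$

is a supermartingale. Apply Markov's inequality at $n=N$. ∎

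**Proof of Lemma C.2.** We use the standard argument for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The function $e^{-x^2/(8L^2)}$ is concave on $[-2L,2L]$. So at step $n$ the total unnormalized weight is multiplied by at most $e^{-(y_n-\hat f_n)^2/(8L^2)}$. It starts at $e^{H_0}$ and always dominates the weight of $f^\circ$. By (D.1),

$$\|y-\hat f\|_N^2\le\|y-f^\circ\|_N^2+32L^2r^2 .$$

Expanding the left side gives

$$\|\hat f-f^\circ\|_N^2\le2\langle\xi+o,\hat f-f^\circ\rangle+32L^2r^2 .$$

Now use $2|\langle o,\hat f-f^\circ\rangle|\le2\|o\|_N^2+\|\hat f-f^\circ\|_N^2/2$. ∎

**Proof of Lemma C.3.** By (D.1) and $\|f-f^-\|_\infty\le2\epsilon_k$, every test is bounded by $1/(4L)$. So $|e_nh_n|\le1/2$ and all $W_{h,n}$ are positive. The total $\Phi_n=\sum_h\pi_hW_{h,n}$ satisfies $\Phi_0\le1$ and $\Phi_n-\Phi_{n-1}=e_n\kappa_n$.

Since $\phi_n$ is the projection of $\phi_n^0+\kappa_n$ on an interval containing $y_n$, we have $e_n(\phi_n^0+\kappa_n-\phi_n)\le0$. Therefore

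$$0<\Phi_N\le1+\sum_ne_n(\phi_n-\phi_n^0).$$

This proves (a). It also gives $\Phi_N\le1+2LN(L+\sqrt{2s}B)$, so $\log\Phi_N\le C\log N$.

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. As $\pi_hW_{h,N}\le\Phi_N$, every test of level $k$ satisfies

$$\langle e,h\rangle\le4L^2\|h\|_N^2+(H_k+k+z)/N,\qquad z=C\log(dN).\tag{D.2}$$

Given $f\in\mathcal A$, choose $f_{\bar k}\in\mathcal A_{\bar k}$ within $\epsilon_{\bar k}<2r^2$ of $f$, and put $f_{k-1}=f_k^-$. Then $\|f-f_0\|_\infty\le2r$. The tests come with both signs, so (D.1) and (D.2) give

$$\begin{aligned}|\langle e,f_0-\hat f\rangle|&\le\frac{\|f_0-\hat f\|_N^2}{2i}+8iL^2\Big(4r^2+\frac zN\Big),\\|\langle e,f_k-f_{k-1}\rangle|&\le24L\Big(2\epsilon_k\theta_k+2^{-k}\frac{k+z}{N}\Big).\end{aligned}$$

Also $|\langle e,f-f_{\bar k}\rangle|\le4Lr^2$. Sum these bounds, using (D.1) and $\|f_0-\hat f\|_N^2\le2\|f-\hat f\|_N^2+8r^2$. The result is

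$$|\langle e,f-\hat f\rangle|\le\|f-\hat f\|_N^2/i+CiL^2(r^2+z/N).$$

Assumption 3.2 gives $L^2z/N\le CN^{-1/2}$, which proves (b). ∎
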